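\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\sx}{\sigma_X^2}
\newcommand{\sn}{\sigma_N^2}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\der}{\mathrm{d}}

\begin{document}
\title{Scanning and Filtering of Noisy Gaussian Fields:\\ an Elementary Proof of the Excess Loss Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sequential filtering of a Gaussian random field in white Gaussian noise, when the filter may choose the order in which it visits the sites. Cohen, Weissman and Merhav bounded the difference between the losses of any two scans by a function of the signal and noise variances alone. Their proof passes to continuous time and applies Duncan's theorem. We prove the same bound, for all data-dependent and randomized scans, using only Gram--Schmidt orthogonalization and the independence of uncorrelated jointly Gaussian variables.

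The proof gives an exact formula for the loss of a scan. From it we also obtain a tighter bound, and find that for stationary Gaussian fields the raster scan is asymptotically the worst scan for filtering. This gives a negative answer to a question of the same authors.
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a noisy image is revealed one pixel at a time. A decision maker selects the next pixel according to what it has seen, reads the noisy value there, and must at once estimate the clean value. The order matters, since it determines which observations are available for each estimate. In practice the order is often dictated by the hardware, and one would like to know how much this can cost.

The information theoretic study of scanning goes back to the work of Lempel and Ziv \cite{LZ86} on image compression. In \cite{MW03}, Merhav and Weissman treated joint scanning and prediction, or ``scandiction'', and in \cite{CMW07}, Cohen, Merhav and Weissman bounded the price of a non-optimal scan for noiseless data. In \cite{CWM08}, Cohen, Weissman and Merhav turned to noisy data. They proved that for a Gaussian field of variance $\sx$ in white Gaussian noise of variance $\sn$, the mean square filtering errors per site of any two scans differ by at most $\sn f(\sx/\sn)$, where
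\begin{equation}\label{eq:f}
f(x)=\ln(1+x)-\frac{x}{1+x}.
\end{equation}
This is \cite[Theorem 3]{CWM08}, and it is the subject of the present paper.\footnote{Numbering follows the arXiv version of \cite{CWM08}. That paper has several independent results, and we regard Theorem 3, for which its continuous time method was developed, as the main one. Its entropy bounds, which come directly from the chain rule, and its universal schemes, which are adapted from \cite{CMW07}, are not treated here.}

The proof in \cite{CWM08}, which is the only one we know of, converts the scanned field into a piecewise constant signal observed in Brownian noise. It relates the discrete and continuous problems through sufficient statistics, applies the theorem of Duncan \cite{Duncan70} to express the continuous time error as a mutual information, and then appeals to the invariance of mutual information under data-dependent reordering. We keep its plan of comparing every scan with a single scan-invariant number, but need none of these four steps. The proof below is finite dimensional, and uses neither information measures nor stochastic calculus.

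The tools we use are classical. Filtering by orthogonalizing the observations is the innovations method; see Kailath \cite{Kailath68}. The formula expressing a determinant as a product of innovation variances is standard in sequential learning. In \cite[Lemmas 5.3 and 5.4]{SKKS12}, Srinivas, Krause, Kakade and Seeger use it, along with a chord bound similar to the one in Corollary \ref{cor:tight}, to control a sum of prediction variances. In \cite[Section 4.2]{ZK13}, Zhdanov and Kalnishkan combine it with the inequality $f\ge 0$ to analyze on-line ridge regression. For a fixed order, this is the left inequality in \eqref{eq:sandwich} below, which is also the Gaussian case of a bound of Guo, Shamai and Verd\'u \cite[Theorem 9]{GSV05}. Our contribution is to show that these tools yield the whole of the scanning theorem, data-dependent scans included, and to draw the consequences in Section \ref{sec:consequences}.

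Section \ref{sec:form} sets up the model. Section \ref{sec:main} states the theorem and contains its entire proof; nothing later is needed for it. Section \ref{sec:consequences} tightens the bound and examines the raster scan, Section \ref{sec:arbitrary} deals with non-Gaussian inputs, and Section \ref{sec:prediction} with prediction. Section \ref{sec:conc} closes with two open problems.

\section{Problem Formulation}\label{sec:form}
Let $B$ be a set of $m$ sites. In \cite[Theorem 3]{CWM08}, $B$ is the square $V_n=\{0,\ldots,n-1\}^2$ and $m=n^2$. The clean field $X_B=\{X_i\}_{i\in B}$ is real valued, and the observations are $Y_i=X_i+N_i$, where the $N_i$ are i.i.d.\ $\mathcal{N}(0,\sn)$, $\sn>0$, and independent of $X_B$.

\begin{definition}
A \emph{scan} $\Psi$ consists of measurable maps $\Psi_t:\Reals^{t-1}\to B$, $1\le t\le m$, which select the $t$th site from the $t-1$ values observed before it, in such a way that no site is selected twice. A \emph{filter} $\tilde F$ consists of measurable maps $\tilde F_t:\Reals^t\to\Reals$. Writing $\Psi_t$ also for the selected site, the cumulative loss of the pair is
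\begin{equation}
L_{(\Psi,\tilde F)}=\sum_{t=1}^m\left(\tilde F_t(Y_{\Psi_1},\ldots,Y_{\Psi_t})-X_{\Psi_t}\right)^2 .
\end{equation}
The \emph{loss of the scan} is that of its optimal filter, $L(\Psi)=\inf_{\tilde F}EL_{(\Psi,\tilde F)}$.
\end{definition}

A \emph{randomized} scan is drawn at random, independently of the data, and is known to the filter. Its loss is therefore an average of losses of deterministic scans. Each excess loss bound below is proved by placing the losses of all deterministic scans in one interval, so it holds for randomized scans as well.

Subtracting the known means and dividing the fields by $\sigma_N$ puts scans and filters in one-to-one correspondence with those of the new model, and divides every loss by $\sn$. Hence, except in the statement of Theorem \ref{th:main}, we take
\begin{equation}\label{eq:normal}
EX_i=0,\qquad \sn=1 .
\end{equation}
We write $S=\sx/\sn$ for the signal to noise ratio, and $K$ for the covariance matrix of $Y_B$.

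\section{Filtering of Noisy Data Arrays}\label{sec:filtering}
We first prove the excess loss bound, and then discuss what else can be read off its proof.

\subsection{The Bound on the Excess Loss}\label{sec:main}
\begin{theorem}[{\cite[Theorem 3]{CWM08}}]\label{th:main}
If $X_B$ is Gaussian and $\Var(X_i)\le\sx$ at every site, then any two scans $\Psi^1$ and $\Psi^2$ satisfy
\begin{equation}
\frac1m\left|L(\Psi^1)-L(\Psi^2)\right|\le\sn f\left(\frac{\sx}{\sn}\right).
\end{equation}
\end{theorem}
The field need not be stationary and its covariance may be singular. The idea is that a site whose observation has innovation variance $v$ costs $1-1/v$. Had it cost $\ln v$, every scan would have the same total cost, $\ln\det K$. The difference between the two costs is $f(v-1)$.

\begin{proof}[Proof (Theorem \ref{th:main})]
First fix an order of the sites, and label them $1,\ldots,m$ accordingly. Let $Z_t$ be $Y_t$ minus its orthogonal projection on the span of $Y_1,\ldots,Y_{t-1}$, and let $v_t=EZ_t^2$. The $Z_t$ are orthogonal, and arise from the $Y_t$ by a triangular matrix with unit diagonal. Thus, whatever the order,
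\begin{equation}\label{eq:det}
v_1v_2\cdots v_m=\det K .
\end{equation}
The noise $N_t$ is orthogonal to $Y_1,\ldots,Y_{t-1}$, so $EN_tZ_t=EN_tY_t=1$. Hence $v_t>0$, and the estimate $\hat X_t=Y_t-Z_t/v_t$ has an error
\[
W_t=\hat X_t-X_t=N_t-Z_t/v_t
\]
which is orthogonal to $Y_1,\ldots,Y_{t-1}$ and to $Z_t$. As all these variables are jointly Gaussian,
\begin{equation}\label{eq:error}
W_t \text{ is independent of } (Y_1,\ldots,Y_t),\qquad EW_t=0,\qquad EW_t^2=1-\frac1{v_t}.
\end{equation}
In particular, $1\le v_t\le EY_t^2\le 1+S$. The quantities $v_t,\hat X_t,W_t$ depend only on the list $a$ of the first $t$ sites, and we also denote them by $v_a,\hat X_a,W_a$.

Now let $\Psi$ be any scan. For a nonempty list $a$ of distinct sites, let $Y_a$ be the observations at these sites, and let $A_a$ be the event that the scan begins with $a$. This event is determined by $Y_a$. Conditioning on $Y_a$ and using \eqref{eq:error}, we get for every filter
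\begin{align}
EL_{(\Psi,\tilde F)}
&=\sum_a E\left[1_{A_a}\big(W_a+\tilde F_{|a|}(Y_a)-\hat X_a\big)^2\right]\nonumber\\
&=\sum_a P(A_a)\left(1-\frac1{v_a}\right)+\sum_a E\left[1_{A_a}\big(\tilde F_{|a|}(Y_a)-\hat X_a\big)^2\right].\label{eq:split}
\end{align}
The filter knows which sites were visited, so it can output $\hat X_a$ on $A_a$ and make the last sum vanish. Therefore
\begin{equation}\label{eq:loss}
L(\Psi)=E\sum_{t=1}^m\left(1-\frac1{v_t}\right),
\end{equation}
where $v_t$ now stands for $v_a$ at $a=(\Psi_1,\ldots,\Psi_t)$. Since \eqref{eq:det} holds for every order, it holds for the order that the scan happens to take, and so
\begin{equation}\label{eq:identity}
\ln\det K-L(\Psi)=E\sum_{t=1}^m\left(\ln v_t-1+\frac1{v_t}\right)=E\sum_{t=1}^m f(v_t-1).
\end{equation}
Finally, $f(0)=0$ and $f'(x)=x/(1+x)^2\ge0$ on $[0,S]$, whence
\begin{equation}\label{eq:sandwich}
0\le\ln\det K-L(\Psi)\le mf(S).
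\end{equation}
The losses of all scans thus lie in one interval of length $mf(S)$.
\end{proof}

\begin{remark}
The number $\ln\det K$ equals $2I(X_B;Y_B)$, so the invariant is the same as in \cite{CWM08}, although the proof has no use for this fact. Note also that a Gaussian field read in a data-dependent order is in general not a Gaussian sequence. This causes no difficulty, because \eqref{eq:split} uses Gaussianity only for fixed lists of sites.
\end{remark}

\subsection{A Tighter Bound and the Raster Scan}\label{sec:consequences}
By \eqref{eq:det} and \eqref{eq:loss}, a scan merely divides the fixed total $\ln\det K$ into shares $u_t=\ln v_t$, and pays the concave function $1-e^{-u}$ of each share. Let $G=(\det K)^{1/m}$.

\begin{corollary}\label{cor:tight}
In the setting of Theorem \ref{th:main}, let $S>0$ and $\kappa=\frac{S}{(1+S)\ln(1+S)}$. Every scan satisfies
\begin{equation}\label{eq:tight}
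\kappa\ln G\le\frac1mL(\Psi)\le1-\frac1G ,
\end{equation}
and any two scans satisfy $\frac1m|L(\Psi^1)-L(\Psi^2)|\le1-\kappa+\kappa\ln\kappa$.
\end{corollary}
\begin{proof}
In every order, the $u_t$ lie in $[0,\ln(1+S)]$ and have average $\ln G$. Hence
\[
\kappa\ln G\stackrel{(a)}{\le}\frac1m\sum_{t=1}^m\left(1-e^{-u_t}\right)\stackrel{(b)}{\le}1-\frac1G,
\]
where (a) holds because $\kappa u$ is the chord of $1-e^{-u}$ over this interval, and (b) is Jensen's inequality. Taking expectations gives \eqref{eq:tight}. The difference $1-1/G-\kappa\ln G$ is largest at $G=1/\kappa$.
\end{proof}

Since $1/(1+S)\le\kappa\le1$, the new bound is at most $(1-\kappa)\ln(1/\kappa)\le(1-\kappa)\ln(1+S)=f(S)$. It is also at most $1-\kappa\le S/(1+S)$, the symbol-by-symbol bound of \cite[eq.\ (32)]{CWM08}. As $S\to0$ it behaves like $S^2/8$, whereas $f(S)$ behaves like $S^2/2$.

Equality holds in (b) when the shares are equal, and for a stationary field the raster scan makes almost all of them nearly equal. This scan is asymptotically optimal for the prediction of stationary Gaussian fields, with or without noise \cite{MW03,CWM08}, and \cite[Section 5]{CWM08} asks whether it is optimal for filtering too. To answer this, let $\prec$ be the lexicographic order on $\Z^2$, which the raster scan follows, and put
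\[
p=\Var(Y_0\,|\,Y_i,\ i\prec0),\qquad q=\Var(Y_0\,|\,Y_i,\ i\ne0).
\]

\begin{proposition}\label{prop:raster}
Let $X$ be a stationary Gaussian field on $\Z^2$, and let $B=V_n$. As $n\to\infty$, the loss per site of the raster scan and the supremum of the loss per site over all scans both tend to $1-1/p$. The raster scan is asymptotically optimal if and only if $q=p$. If $X$ has a spectral density, this happens only when $X$ is white.
\end{proposition}
The proof is given in Appendix \ref{app:raster}.

\subsection{Arbitrarily Distributed Input}\label{sec:arbitrary}
The continuous time method of \cite{CWM08} also gives a less explicit bound for non-Gaussian fields. Let $M_t^\Psi(\gamma)$ be the minimum mean square error in estimating $X_{\Psi_t}$ from $Y_{\Psi_1},\ldots,Y_{\Psi_{t-1}}$ and $\sqrt\gamma X_{\Psi_t}+N_{\Psi_t}$, and let
\[
f^*=\sup_{\Psi,t}\left\{\int_0^1M_t^\Psi(\gamma)\,\der\gamma-M_t^\Psi(1)\right\}.
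\]
This is the quantity $f^*$ of \cite{CWM08}, since observing a constant in Brownian noise for a time $\gamma$ is equivalent to a single observation with gain $\sqrt\gamma$.

\begin{theorem}[{\cite[Theorem 4]{CWM08}}]\label{th:arbitrary}
If $X_B$ has finite second moments, then $\frac1m|L(\Psi^1)-L(\Psi^2)|\le f^*$ for any two scans.
\end{theorem}
This result does not need Duncan's theorem either. In Appendix \ref{app:arbitrary} we prove it by one integration by parts, with a telescoping product of likelihood ratios in the role of \eqref{eq:det}.

\section{Scandiction of Noisy Data Arrays}\label{sec:prediction}
In the prediction problem, $X_{\Psi_t}$ must be estimated before $Y_{\Psi_t}$ is read. Let $\bar L(\Psi)$ be the expected cumulative loss of $\Psi$ with its optimal predictor, and let $g(x)=x-\ln(1+x)$.

\begin{corollary}[{\cite[Corollary 16]{CWM08}}]
In the setting of Theorem \ref{th:main}, any two scans satisfy $\frac1m|\bar L(\Psi^1)-\bar L(\Psi^2)|\le g(S)$.
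\end{corollary}
\begin{proof}
In a fixed order, the predictor $Y_t-Z_t$ has error $N_t-Z_t$, which is independent of $(Y_1,\ldots,Y_{t-1})$ and has variance $v_t-1$. The event $A_a$ does not depend on the last entry of $Y_a$, so the computation \eqref{eq:split}, with that entry omitted, gives $\bar L(\Psi)=E\sum_t(v_t-1)$. By \eqref{eq:det},
\[
\bar L(\Psi)-\ln\det K=E\sum_{t=1}^mg(v_t-1).
\]
This lies in $[0,mg(S)]$, since $g(0)=0$ and $g$ increases on $[0,S]$.
\end{proof}

\section{Conclusion}\label{sec:conc}
The excess loss bound for Gaussian fields rests on two facts: the filtering error at a site is a function of its innovation variance, and the product of these variances does not depend on the order. The same facts show that a good scan for filtering should make the innovation variances unequal, which the raster scan fails to do. We have not identified the optimal scan of a given stationary field. Nor have we determined the smallest excess loss bound that depends on $S$ alone; Corollary \ref{cor:tight} uses only the range and the product of the innovation variances, and we do not claim that it is sharp.

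\appendix
\section{Appendixes}
\subsection{Proof of Proposition \ref{prop:raster}}\label{app:raster}
Define $p_r$ and $q_r$ like $p$ and $q$, but conditioning only on sites with $\|i\|_\infty\le r$. Projections on increasing subspaces converge, so $p_r\downarrow p$ and $q_r\downarrow q$. Call a site of $V_n$ \emph{interior} if the $\ell_\infty$ ball of radius $r$ around it lies in $V_n$. For fixed $r$, the fraction of interior sites tends to $1$.

In the raster order, $p\le v_t\le1+S$ at all sites and $v_t\le p_r$ at interior sites. Letting $n\to\infty$ and then $r\to\infty$ in \eqref{eq:det} and \eqref{eq:loss}, we see that $G\to p$ and that the raster loss per site tends to $1-1/p$. By \eqref{eq:tight}, so does the supremum over all scans.

In any order, $v_t\ge q$. If $q=p$, every scan therefore loses at least $1-1/p$ per site, and the raster scan is asymptotically optimal. If $q<p$, fix $r$ with $q_r<p$, and let $\Psi$ be a fixed order which leaves the interior sites of $(r+1)\Z^2$ to the end. Each of these sites is visited after the rest of its ball, so it has $v_t\le q_r$, and their fraction tends to $(r+1)^{-2}$. By \eqref{eq:det} and \eqref{eq:loss},
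\[
\frac1mL(\Psi)=1-\frac1G-\frac1{Gm}\sum_{t=1}^mf\left(\frac{v_t}G-1\right).
\]
The function $f$ is nonnegative on $(-1,\infty)$ and strictly decreasing on $(-1,0]$. Keeping only the postponed sites in the sum, we obtain
\[
\limsup_{n\to\infty}\frac1mL(\Psi)\le1-\frac1p-\frac{f(q_r/p-1)}{p(r+1)^2}<1-\frac1p .
\]

Finally, suppose that $q=p$ and that $X$ has a spectral density, taken with respect to the uniform probability measure on the torus. Let $h\ge1$ be that of $Y$, and let $\psi\in L^2(h)$ represent $Z=Y_0-E(Y_0\,|\,Y_i,\ i\prec0)$ in the spectral domain. The translates of $Z$ are mutually orthogonal, so $|\psi|^2h=p$ almost everywhere. Since $q=p$, $Z$ is orthogonal to every $Y_i$ with $i\ne0$, while $EZY_0=p$; so $\psi h=p$ almost everywhere. These two equations give $h=p$, and $X$ is white. \qed

\subsection{Proof of Theorem \ref{th:arbitrary}}\label{app:arbitrary}
We begin with a scalar identity. It is a form of the relation between information and estimation error in \cite{GSV05}, and we derive it by the calculation customary in statistical physics (see, e.g., \cite[Appendix G.3]{MKMZ21}). Let $\xi$ have law $P$ with a finite second moment, let $\nu$ be an independent standard normal variable, and set
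\[
\phi(\gamma)=\ln\int\exp\left\{\gamma x\xi+\sqrt\gamma\,x\nu-\tfrac12\gamma x^2\right\}P(\der x).
\]
Write $\langle\cdot\rangle$ for the average under the posterior law of $\xi$ given $\sqrt\gamma\,\xi+\nu$, and $\mmse(\gamma)=E\xi^2-E\langle x\rangle^2$. The exponent is at most $(\sqrt\gamma\,\xi+\nu)^2/2$, so $\phi(\gamma)\to0$ as $\gamma\to0$ by dominated convergence. For $\gamma>0$ the Gaussian factor permits differentiation under the integral, and
\[
\phi'(\gamma)=\xi\langle x\rangle+\frac{\nu\langle x\rangle}{2\sqrt\gamma}-\frac{\langle x^2\rangle}2,
\qquad
\frac{\partial\langle x\rangle}{\partial\nu}=\sqrt\gamma\left(\langle x^2\rangle-\langle x\rangle^2\right).
\]
Now $E\xi\langle x\rangle=E\langle x\rangle^2$, and Gaussian integration by parts gives $E\nu\langle x\rangle=E\,\partial\langle x\rangle/\partial\nu$. Hence $E\phi'(\gamma)=\frac12E\langle x\rangle^2$. As $E|\phi'(\gamma)|\le\frac32E\xi^2+\frac12(E\xi^2/\gamma)^{1/2}$, Fubini's theorem applies, and
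\begin{equation}\label{eq:scalar}
\int_0^1\mmse(\gamma)\,\der\gamma=E\xi^2-2E\phi(1).
\end{equation}

Let $Q$ be the law of $X_B$. Put $\Lambda_0=1$ and
\[
\Lambda_t=\int\exp\Big\{\sum_{s\le t}\big(x_{\Psi_s}Y_{\Psi_s}-\tfrac12x_{\Psi_s}^2\big)\Big\}Q(\der x).
\]
Given the first $t-1$ observations, the site $\Psi_t$ is known and $N_{\Psi_t}$ is standard normal and independent of $X_B$. By Bayes' rule, applied on each event $A_a$, the conditional law of $X_B$ is $Q$ weighted by the integrand of $\Lambda_{t-1}$ and normalized. So \eqref{eq:scalar} applies conditionally, with $\xi=X_{\Psi_t}$, $\nu=N_{\Psi_t}$ and $\phi(1)=\ln(\Lambda_t/\Lambda_{t-1})$, which is integrable by the bound on $E|\phi'|$. Averaging and summing over $t$,
\[
\sum_{t=1}^m\int_0^1M_t^\Psi(\gamma)\,\der\gamma=\sum_{i\in B}EX_i^2-2E\ln\Lambda_m .
\]
The sum defining $\Lambda_m$ runs over all sites, so the right side is a number $C$ which does not depend on $\Psi$. Each $M_t^\Psi$ is nonincreasing, because an observation with smaller $\gamma$ can be simulated by scaling and adding independent noise. Since $L(\Psi)=\sum_tM_t^\Psi(1)$, we conclude that $0\le C-L(\Psi)\le mf^*$ for every scan. \qed

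\end{document}
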